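# Lower Bounds for Anchored Hybrid Proximal-Point Methods and a Sharp Square-Root Barrier in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Wan, Cho and Chang proved strong convergence of a hybrid proximal-point method that combines $L$ resolvents with an anchoring step of weight $\alpha_n\to0$. We determine how fast this method can be. Let $0<\alpha_n<1$, put $\beta_n=\min_{k\le n}\alpha_k$, and suppose that the starting point is not a solution. In their reflexive Banach space setting, the error divided by $\beta_n$ tends to infinity on every problem. In Hilbert spaces with the quadratic Bregman function, the error is at least $(1-o(1))R\sqrt{\beta_n/L}$ on every problem, where $R$ is the initial distance to the solution set. This constant is best possible for every $L$. If, in addition, a linear error bound holds and $\alpha_n\sim cn^{-\gamma}$ with $0<\gamma<2$, the error is $O(\alpha_n^{1/4})$, and every exact order $\alpha_n^\theta$ with $1/4\le\theta\le1/2$ occurs in the plane. As an application, we find the exact asymptotics of their numerical example.

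**Key–Words:** Equilibrium problem, maximal monotone operator, shrinking projection method, Bregman distance, anchoring, lower bound, error bound.

## 1 Introduction

Many strongly convergent methods for equilibrium problems and monotone inclusions use one of two devices. The first, due to Halpern [4], averages the current point with a fixed anchor. The second projects the starting point onto outer approximations of the solution set, as in Solodov and Svaiter [12] and Takahashi, Takeuchi and Kubota [13]. This paper measures the cost of a standard way of combining them.

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$. Let $f:E\to\mathbb R$ be a Legendre function with Bregman distance
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
Given maximal monotone operators $M_1,\dots,M_N$ and equilibrium data $(H_j,A_j,\varphi_j)$, $1\le j\le m$, let $U$ be the set of common zeros $x\in C$ of $M_1,\dots,M_N$ such that
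$$H_j(x,y)+\langle A_jx,y-x\rangle+\varphi_j(y)-\varphi_j(x)\ge0\qquad\forall\,y\in C,\ 1\le j\le m .$$

Martinez-Yanes and Xu [6] placed a Halpern step inside a hybrid projection method, and Qin and Su [7] extended this idea to Banach spaces. Hybrid methods with Bregman resolvents were developed by Reich and Sabach [8] and Sabach [9]. To find a point of $U$, Chen, Wan, Cho and Chang [3, Algorithm 23] proposed the scheme
$$
\begin{cases}
x_1\in C_1=C,\\
z_n=\mathrm{Res}^f_{\lambda_n^NM_N}\circ\cdots\circ\mathrm{Res}^f_{\lambda_n^1M_1}(x_n),\\
y_n=\nabla f^*(\alpha_n\nabla f(x_1)+(1-\alpha_n)\nabla f(z_n)),\\
u_n=\mathrm{Res}^f_{(H_m,A_m,\varphi_m)}\circ\cdots\circ\mathrm{Res}^f_{(H_1,A_1,\varphi_1)}(y_n),\\
C_{n+1}=\{z\in C_n: D_f(z,u_n)\le\alpha_nD_f(z,x_1)+(1-\alpha_n)D_f(z,x_n)\},\\
x_{n+1}=\mathrm{proj}^f_{C_{n+1}}x_1 .
\end{cases}\tag{1}
$$
(In [3] the first inequality is already imposed in $C_1$, which gives the same iterates.) They proved that $x_n\to p=\mathrm{proj}^f_Ux_1$ when $\alpha_n\to0$. They also observed very slow convergence for $\alpha_n=1/(n+1)$ in a scalar example, and associated it with the condition $\sum\alpha_n=\infty$ [3, Remark 31].

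Rates are well studied for Halpern's iteration without projections. Sabach and Shtern [10] and Lieder [5] obtained $O(1/n)$ residual bounds. Barros, Guigues, Behling and Santos [1] gave rates under Hölder error bounds. Shehu [11, Lemma 5.16] exhibited an instance whose error is at least proportional to the anchoring weight. These results do not apply to (1), for which we know of no earlier lower bound in terms of $\alpha_n$.

We prove lower bounds that hold on *every* instance of (1) with $x_1\notin U$ and $0<\alpha_n<1$. Put $L=N+m$ and $\beta_n=\min_{k\le n}\alpha_k$.

* Under the hypotheses of [3], $\|x_{n+1}-p\|/\beta_n\to\infty$. If $f$ is smooth of power type $q\in(1,2]$ near $p$, the error is at least of order $\beta_n^{1/q}$, and this exponent is attained (Theorem 6, Example 7).
* In a Hilbert space with $f=\frac12\|\cdot\|^2$, the error is at least $(1-o(1))\|x_1-p\|\sqrt{\beta_n/L}$. The constant is sharp for every $L$ (Theorems 8 and 10).
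* In the same Hilbert setting, suppose that a linear error bound holds and $\alpha_n\sim cn^{-\gamma}$, $0<\gamma<2$. Then $\operatorname{dist}(x_n,U)$ has exact order $\sqrt{\alpha_n}$ outside a set of indices of density zero. The possible exact orders $\alpha_n^\theta$ of $\|x_n-p\|$ are precisely those with $\theta\in[1/4,1/2]$ (Theorems 11 and 12).

## 2 Preliminaries

We use the terminology of [3]. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio eventually lies between two positive constants. The following assumption is in force throughout.

**Assumption 1** *(1) $f$ is a coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets.*

*(2) Each $H_j:C\times C\to\mathbb R$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first argument, and is convex and lower semicontinuous in its second. Each $A_j$ is continuous and monotone, and each $\varphi_j$ is proper, convex and lower semicontinuous.*

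*(3) $U\ne\emptyset$, $\liminf_n\lambda_n^j>0$ for every $j$, and $\alpha_n\to0$.*

*(4) $x_1\in C\setminus U$ and $0<\alpha_n<1$ for all $n$.*

Parts (1)–(3) are the hypotheses of [3, Theorem 24]. They imply that $\nabla f$ is uniformly continuous on bounded sets [3, Lemma 15]. We allow $N=0$, or $m=0$ with $C=E$, provided that $L\ge1$. These are the cases of [3] in which one group of data is zero, so that its resolvents are the identity.

**Lemma 2** ([3, Remark 12, Proposition 22, Theorem 24]; see also [2, 8]) *Each resolvent $T$ in (1) is single valued, its fixed points are the solutions of the corresponding problem, and*
$$D_f(u,Tw)+D_f(Tw,w)\le D_f(u,w)\qquad\forall\,u\in U,\ w\in E.\tag{2}$$
*Moreover, $U\subseteq C_n$ for all $n$, and $x_n\to p=\mathrm{proj}^f_Ux_1$.*

Let $w_n^j$ and $v_n^j$, $1\le j\le L$, be the input and output of the $j$-th resolvent evaluated in iteration $n$. Put $\pi_n^j=1-\alpha_n$ for $j\le N$, and $\pi_n^j=1$ for $j>N$. Define
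$$\Phi_n(z)=\alpha_nD_f(z,x_1)+(1-\alpha_n)D_f(z,x_n)-D_f(z,u_n),$$
$$G_n=\alpha_nD_f(y_n,x_1)+(1-\alpha_n)D_f(y_n,z_n).$$
The function $\Phi_n$ is continuous and affine. We call $\{\Phi_n\ge0\}$ the $n$-th *cut*. The next lemma shows that each cut leaves a margin around $p$.

**Lemma 3** *For every $n$ and every $h\in E$,*
$$\Phi_n(p+h)\ge G_n+\sum_{j=1}^L\pi_n^j\big[D_f(v_n^j+h,w_n^j)-D_f(v_n^j+h,v_n^j)\big].\tag{3}$$
*In particular, $\Phi_n(p)>0$.*

**Proof:** By the definition of $y_n$, the left side of
$$\alpha_nD_f(z,x_1)+(1-\alpha_n)D_f(z,z_n)-D_f(z,y_n)=G_n\tag{4}$$
does not depend on $z$. Taking $z=y_n$ proves (4).

Set $\Delta_j(z)=D_f(z,w_n^j)-D_f(z,v_n^j)$. Telescoping gives
$$\Phi_n=G_n+\sum_j\pi_n^j\Delta_j.\tag{5}$$
Inequality (2) says that $\Delta_j(p)\ge\Delta_j(v_n^j)$. Since $\Delta_j$ is affine, also $\Delta_j(p+h)\ge\Delta_j(v_n^j+h)$. This proves (3).

For $h=0$, all terms on the right of (3) are nonnegative. If they all vanish, then $x_1=y_n=z_n$ and $v_n^j=w_n^j$ for all $j$. Every resolvent then fixes $x_1$, contrary to $x_1\notin U$. □

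**Lemma 4** *We have $y_n\to p$, and $v_n^j\to p$ for each $j$.*

**Proof:** By (2) and (4), each of these points $v$ satisfies
$$D_f(p,v)\le\alpha_nD_f(p,x_1)+D_f(p,x_n)\to0.$$
Suppose that $\|v-p\|\ge\varepsilon$, and take $w\in[p,v]$ with $\|w-p\|=\varepsilon$. The three point identity and monotonicity of $\nabla f$ give $D_f(p,v)\ge D_f(p,w)$. By total convexity on bounded sets, $D_f(p,w)$ has a positive lower bound independent of $w$. So $\|v-p\|\ge\varepsilon$ is possible for only finitely many $n$. □

By the *Hilbert case* we mean that $E$ is a Hilbert space and $f=\frac12\|\cdot\|^2$. In this case put
$$R=\|x_1-p\|,\qquad\delta_n=R-\|x_n-x_1\|.$$
Here $2G_n=\alpha_n(1-\alpha_n)\|z_n-x_1\|^2$. If $m=0$ and $r_n=x_n-z_n$, then by (5) the $n$-th cut is
$$2\langle r_n,z-x_n\rangle+\|r_n\|^2\le\alpha_n\|z_n-x_1\|^2.\tag{6}$$

**Lemma 5** *In the Hilbert case, $0\le\delta_{n+1}\le\delta_n\le\operatorname{dist}(x_n,U)$, and*
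$$\|x_n-p\|^2\le R^2-\|x_n-x_1\|^2\le2R\delta_n,\qquad\|x_{n+1}-x_n\|^2\le2R(\delta_n-\delta_{n+1}).$$

**Proof:** The projection inequality $\|z-x_n\|^2\le\|z-x_1\|^2-\|x_n-x_1\|^2$ holds for $z\in C_n$. Apply it to $p$ and to $x_{n+1}$. Finally, $R=\operatorname{dist}(x_1,U)\le\|x_1-x_n\|+\operatorname{dist}(x_n,U)$. □

## 3 Main results

We first prove a lower bound in the Banach space setting. Fix any $\varepsilon>0$, and define the local modulus of smoothness
$$\rho(t)=\sup\{D_f(v+h,v):\|v-p\|\le\varepsilon,\ \|h\|\le t\}.$$

**Theorem 6** *Under Assumption 1,*
$$\liminf_{n\to\infty}\frac{\rho(\|x_{n+1}-p\|)}{\beta_n}\ge\frac{D_f(p,x_1)}{L}>0.\tag{7}$$
*Consequently, $\|x_{n+1}-p\|/\beta_n\to\infty$. If $D_f(x,y)\le K\|x-y\|^q$ for all $x,y$ near $p$, where $1<q\le2$, then*
$$\liminf_{n\to\infty}\frac{\|x_{n+1}-p\|}{\beta_n^{1/q}}\ge\Big(\frac{D_f(p,x_1)}{KL}\Big)^{1/q}.\tag{8}$$

**Proof:** *Claim I. For large $n$ there is $k=k(n)\le n$ with $\Phi_k(x_{n+1})=0$, and $k(n)\to\infty$.*

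If $\Phi_k(x_{n+1})>0$ for all $k\le n$, then $x_{n+1}$ is a local minimizer of the strictly convex function $D_f(\cdot,x_1)$ on $C$. Hence $x_{n+1}=x_1$. This fails for large $n$, because $x_n\to p\ne x_1$. If one value of $k(n)$ occurred infinitely often, continuity would give $\Phi_k(p)=0$, contrary to Lemma 3.

*Claim II. Inequality (7) holds.*

Apply (3) at the index $k=k(n)$ with $h=x_{n+1}-p$. By Lemma 4, $\|v_k^j-p\|\le\varepsilon$ for large $n$. Dropping nonnegative terms, we obtain
$$0=\Phi_k(x_{n+1})\ge\alpha_kD_f(y_k,x_1)-L\rho(\|x_{n+1}-p\|).$$
Since $\alpha_k\ge\beta_n$ and $D_f(y_k,x_1)\to D_f(p,x_1)$, the claim follows.

Uniform continuity of $\nabla f$ on bounded sets gives $\rho(t)=o(t)$, which proves the second assertion. For (8), choose $\varepsilon$ so small that $\rho(t)\le Kt^q$ for small $t$. □

Thus the method never terminates finitely, and it can converge R-linearly only if $\beta_n$ decays at least geometrically. The exponent in (8) is attained even when the resolvent returns the solution in one evaluation.

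**Example 7** Let $E=\mathbb R$, $f(x)=|x|^q$ with $1<q\le2$, $x_1=1$, $N=1$ and $m=0$. Let $M_1$ be the normal cone operator of $\{0\}$. If $(\alpha_n)$ is nonincreasing and $\alpha_{n+1}/\alpha_n\to1$, then
$$x_n\sim((q-1)\alpha_n)^{1/q}.$$

Indeed, $z_n=0$, and (4) at $z=0$ gives
$$e_n:=\frac{G_n}{1-\alpha_n}=\frac{(q-1)(\alpha_n-\alpha_n^{q/(q-1)})}{1-\alpha_n}\sim(q-1)\alpha_n .$$
By (5),
$$x_{n+1}=\min\Big\{x_n,\ \frac{(q-1)x_n+e_nx_n^{1-q}}q\Big\}.$$
The second entry is Newton's step for $x^q=e_n$. It is at least $e_n^{1/q}$ by the arithmetic–geometric mean inequality. Since $\min_{k\le n}e_k\sim e_n\sim e_{n+1}$, the ratio $\xi_n=x_ne_n^{-1/q}$ satisfies $\liminf\xi_n\ge1$. Also,
$$\xi_{n+1}\le(1+o(1))\big[1+(1-1/q)(\xi_n-1)_+\big],$$
so $\limsup\xi_n\le1$.

Since $q$ may be arbitrarily close to $1$, the conclusion $\|x_{n+1}-p\|/\beta_n\to\infty$ fails in general if $\beta_n$ is replaced by $\beta_n^\theta$ with $\theta<1$.

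In the Hilbert case, the lower bound holds at every step and applies to the distance from the whole solution set.

**Theorem 8** *Under Assumption 1, in the Hilbert case, for every $n\ge1$,*
$$\|x_{n+1}-p\|\ge\operatorname{dist}(x_{n+1},U)\ge\delta_{n+1}\ge\frac{R\sqrt{\beta_n}}{\sqrt L+(m+1)\sqrt{\beta_n}}.\tag{9}$$

**Proof:** Translate so that $x_1=0$, and write the last member of (9) as $tR$. It suffices to show that $(1-t)p\in C_{n+1}$, since then $\|x_{n+1}\|\le(1-t)R$. This point belongs to $C$, so only the cuts have to be checked.

Fix $k\le n$, and put $d_j=w_k^j-v_k^j$ and
$$S_1=\sum_{j\le N}\|d_j\|^2,\qquad S_2=\sum_{j>N}\|d_j\|^2.$$
By (3) with $h=0$ and the definition of $\Phi_k$,
$$2\Phi_k(p)\ge\alpha_k(1-\alpha_k)\|z_k\|^2+(1-\alpha_k)S_1+S_2,\qquad2\Phi_k(0)=(1-\alpha_k)\|x_k\|^2-\|u_k\|^2 .$$

Let $P=1+(N-1)t$ and $Q=1-(m+1)t$. Then $P-Q=Lt$, $Q>0$ and $Lt^2=\beta_nQ^2$. Moreover,
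$$\frac{P}{t(1-t)}=\frac1t+\frac N{1-t},\qquad\frac1t=\frac{Q}{t(1-t)}+\frac m{1-t}.$$
Apply the weighted Cauchy–Schwarz inequality to $z_k=x_k-\sum_{j\le N}d_j$ and to $u_k=y_k-\sum_{j>N}d_j$. This gives
$$t\|x_k\|^2+(1-t)S_1\ge\frac{t(1-t)}P\|z_k\|^2,\qquad t\|u_k\|^2\le\frac{t(1-t)}Q\|y_k\|^2+(1-t)S_2 .$$
Since $\Phi_k$ is affine and $y_k=(1-\alpha_k)z_k$, we obtain
$$2\Phi_k((1-t)p)\ge(1-t)(1-\alpha_k)\|z_k\|^2\Big[\alpha_k+\frac tP-\frac{(1-\alpha_k)t}Q\Big].$$
The bracket equals $[\alpha_kP(Q+t)-Lt^2]/(PQ)$. It is nonnegative because $\alpha_kP(Q+t)\ge\beta_nQ^2=Lt^2$. □

**Remark 9** The verification of the cuts did not use the way $x_k$ was produced. Hence (9) also holds for the CQ variant, in which $x_{n+1}$ is the projection of $x_1$ onto $C\cap\{\Phi_n\ge0\}\cap Q_n$, where $Q_n=\{z:\langle x_1-x_n,z-x_n\rangle\le0\}$. Indeed, by induction, a point of $C$ in the first $n$ cuts belongs to $Q_1,\dots,Q_{n+1}$.

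Theorem 8 gives $\liminf\|x_{n+1}-p\|/\sqrt{\beta_n}\ge R/\sqrt L$. For $L=1$, Example 7 with $q=2$ gives equality. The constant is also sharp for all other $L$.

**Theorem 10** *Let $L\ge2$ and $\varepsilon>0$. Consider the Hilbert case with $E=\mathbb C$ as a real plane, $m=0$, $N=L$, $M_jx=\mathrm ix$ for all $j$, and $x_1=1$. Thus $p=0$ and $R=1$. There are parameters $\alpha_n,\lambda_n^j$ satisfying Assumption 1 for which*
$$\liminf_{n\to\infty}\frac{|x_{n+1}|}{\sqrt{\beta_n}}\le\frac1{\sqrt L}+\varepsilon .$$

**Proof:** We prescribe the trajectory and then recover the parameters. Take $\lambda_n^j=\tan\tau_n$ with $0<\tau_n<\pi/2$. Then
$$r_n=x_n-z_n=b(\tau_n)x_n,\qquad b(\tau)=1-e^{-\mathrm iL\tau}\cos^L\tau .$$
Put $\psi=\arg b\in(-\pi/2,\pi/2)$ and $a=\operatorname{Re}(1/b)$. Both are real analytic on $(0,\pi/2)$. As $\tau\to\pi/2$, we have $b\to1$. As $\tau\to0$, we have $b=\mathrm iL\tau+O(\tau^2)$, so
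$$\psi(\tau)\to\frac\pi2,\qquad2a(\tau)-1=\frac{1-\cos^{2L}\tau}{|b(\tau)|^2}\to\frac1L.\tag{10}$$

*Claim I. Suppose that $x_1=1$, $|x_n|\le1$, and angles $\tau_n$ are given such that*

*(a) $\langle1-x_k,x_n-x_k\rangle\le0$ for $k\le n$;*

*(b) $r_n=b(\tau_n)x_n$ is a positive multiple of $1-x_{n+1}$;*

*(c) $B_n:=|r_n|^2-2\langle r_n,x_n-x_{n+1}\rangle>0$.*

*Put $z_n=x_n-r_n$. Then $\alpha_n=B_n/|z_n-1|^2$ lies in $(0,1)$, and (1) generates $(x_n)$.*

Conditions (b) and (c) give $\langle1-x_{n+1},z_n-x_{n+1}\rangle<0$. Hence
$$|z_n-1|^2>|z_n-x_{n+1}|^2=B_n+|x_n-x_{n+1}|^2,$$
and so $0<\alpha_n<1$. By (6), the $n$-th cut is $\{z:\langle1-x_{n+1},z-x_{n+1}\rangle\le0\}$. Its nearest point to $1$ is $x_{n+1}$, which lies in all earlier cuts by (a). This proves the claim.

By (10), we can choose $\tau^{(0)}$ near $0$ so that $\psi(\tau^{(0)})>0$ and $c=\sqrt{2a(\tau^{(0)})-1}<1$ is as close to $L^{-1/2}$ as we wish. Then choose $\tau^{(1)}$ near $\pi/2$. Since $\psi$ is analytic and nonconstant, we may require $\psi'\ne0$ at both points. Write $a_s,b_s,\psi_s$ for the values at $\tau^{(s)}$.

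Because $c/a_0=2c/(1+c^2)<1$, these choices and a small $\eta>0$ can be made to satisfy
$$K_0:=\frac{c^2}{a_0^2}<K_1:=\frac1{a_1^2}-\frac{2\eta}{a_1},\qquad\frac c{\cos\psi_1}\le\frac1{\sqrt L}+\varepsilon .$$
Let $s\in\{0,1\}$ denote the parity of $l$. Starting from $t_0>0$, define
$$t_{l+1}=\begin{cases}(c^2/a_0)t_l,&s=0,\\(1-\eta)t_l,&s=1,\end{cases}\qquad\zeta_l=\frac{t_l}{a_sb_s}.$$
Both ratios $t_{l+1}/t_l$ are less than $1$. Also $\operatorname{Re}\zeta_l=t_l$ and $|\zeta_l|=t_l/\cos\psi_s$.

*Claim II. If $t_0$ is small, the sequence $(\zeta_l)$ satisfies (a)–(c), and the weight assigned to the step from $\zeta_l$ is $K_st_l^2(1+O(t_l))$.*

The implied constants here do not depend on $t_0$ or $l$. For $l'>l$,
$$\langle1-\zeta_l,\zeta_{l'}-\zeta_l\rangle=t_{l'}-t_l+O(t_l^2)<0,$$
which is (a). Condition (b) reads $\psi(\tau)=\psi_s+\arg(1-\zeta_{l+1})$. By the inverse function theorem, it has a solution $\tau=\tau^{(s)}+O(t_l)$. Then $r=t_l/a_s+O(t_l^2)$, and
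$$B=\frac{t_l^2}{a_s^2}-\frac{2t_l(t_l-t_{l+1})}{a_s}+O(t_l^3)=K_st_l^2+O(t_l^3).$$
This gives (c). Since $|z-1|=1+O(t_l)$, it also gives the asserted weight.

*Claim III. Finitely many steps from $1$ to $\zeta_0$ can be placed before $(\zeta_l)$, preserving (a)–(c).*

Let $\nu=1-\zeta_0$. For $x$ on the segment $[1,\zeta_0]$,
$$\operatorname{Re}(\nu\bar x)\ge t_0-|\zeta_0|^2>0,\qquad\operatorname{Im}(\nu\bar x)=\operatorname{Im}\nu>0 .$$
So $\arg(\nu/x)$ stays in a compact subset of $(0,\pi/2)$. By the intermediate value theorem, there is $\tau$ with $\psi(\tau)=\arg(\nu/x)$. By (10), all such $\tau$ are bounded away from $0$. Hence $|b(\tau)x|\ge r_*$ for some $r_*>0$ independent of $x$.

Traverse the segment in steps shorter than $r_*/2$. Then (b) and (c) hold. For $x_k$ on the segment, $1-x_k$ is a nonnegative multiple of $\nu$. Also $\langle\nu,\cdot\rangle$ decreases along the segment, and $\langle\nu,\zeta_l\rangle\le\langle\nu,\zeta_0\rangle$ by Claim II. So (a) holds as well.

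The resulting $\lambda_n^j$ stay in a compact subset of $(0,\infty)$, and $\alpha_n\to0$. Let $x_n=\zeta_l$ with $l$ even and large. Since $K_0<K_1$ and $t_l$ decreases geometrically, $\beta_n=\alpha_n$. Along these indices,
$$\frac{|x_{n+1}|}{\sqrt{\beta_n}}\to\frac{c^2/(a_0\cos\psi_1)}{c/a_0}=\frac c{\cos\psi_1}\le\frac1{\sqrt L}+\varepsilon .\qquad\square$$

We next show that the order in Theorem 8 is the actual order on regular problems. Let $T_n$ be the product of the $L$ resolvents in iteration $n$, with the anchoring step omitted. We assume the linear error bound
$$\operatorname{dist}(x,U)\le\kappa\|x-T_nx\|\quad\text{for all large }n\text{ and all }x\in C\text{ in a fixed neighborhood of }p.\tag{11}$$
The proof uses the usual recursion for sublinear rates, applied above a threshold of order $\sqrt{\alpha_n}$.

**Theorem 11** *Under Assumption 1, in the Hilbert case, suppose that (11) holds and that $\alpha_n\sim cn^{-\gamma}$ with $c>0$ and $0<\gamma<2$. Then:*

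*(1)* $\displaystyle\frac R{\sqrt L}\le\liminf_{n\to\infty}\frac{\delta_n}{\sqrt{\alpha_n}}\le\limsup_{n\to\infty}\frac{\delta_n}{\sqrt{\alpha_n}}\le\kappa R$;

*(2)* $\displaystyle\limsup_{n\to\infty}\alpha_n^{-1/4}\|x_n-p\|\le R\sqrt{2\kappa}$;

*(3) for each $\varepsilon>0$, all but $O(n^{\gamma/2})$ of the indices $k\le n$ satisfy*
$$(L^{-1/2}-\varepsilon)R\sqrt{\alpha_k}\le\operatorname{dist}(x_k,U)\le(\kappa+\varepsilon)R\sqrt{\alpha_k}.$$

**Proof:** Since $\beta_n\sim\alpha_n\sim\alpha_{n+1}$, the lower bounds follow from (9).

Put $\sigma_k=\|x_{k+1}-x_k\|$. The $k$-th cut gives $\|x_{k+1}-u_k\|\le R\sqrt{\alpha_k}+\sigma_k$. The resolvents are nonexpansive, so $\|z_k-p\|\le\|x_k-p\|\le R$ and
$$\|u_k-T_kx_k\|\le\|y_k-z_k\|\le2R\alpha_k .$$
Hence, for large $k$,
$$\delta_k\le\operatorname{dist}(x_k,U)\le\kappa R(\sqrt{\alpha_k}+2\alpha_k)+2\kappa\sigma_k.\tag{12}$$

Fix a large $j<n$. Put $b=\kappa R\sup_{k\ge j}(\sqrt{\alpha_k}+2\alpha_k)$ and $e_k=\delta_k-b$. If $e_n>0$, then (12) and Lemma 5 give, for $j\le k<n$,
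$$0<e_ke_{k+1}\le e_k^2\le8\kappa^2R(e_k-e_{k+1}).$$
Dividing by $e_ke_{k+1}$ and summing, we obtain
$$\delta_n\le b+\frac{8\kappa^2R}{n-j}.$$
This also holds if $e_n\le0$. Take $j=\lfloor(1-\eta)n\rfloor$, let $n\to\infty$, and then let $\eta\downarrow0$. Since $1/n=o(\sqrt{\alpha_n})$, this proves part (1). Part (2) follows from Lemma 5.

If a large index $k$ violates the upper bound in part (3), then (12) gives $\sigma_k\ge\varepsilon R\sqrt{\alpha_k}/(4\kappa)$. On the other hand,
$$\sum_{k\ge n}\sigma_k^2\le2R\delta_n=O(\sqrt{\alpha_n}).$$
So $[n,2n)$ contains $O(\alpha_n^{-1/2})=O(n^{\gamma/2})$ such indices. Summing over dyadic intervals proves part (3). □

If $U=\{p\}$, part (3) determines the order of $\|x_n-p\|$ outside a set of indices of density zero. In general, Theorems 8 and 11 leave the exponents between $1/4$ and $1/2$. All of them occur.

**Theorem 12** *Let $\theta\in[1/4,1/2]$ and $\mu=1/(2\theta)$. On the Euclidean plane define*
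$$g(\xi,\eta)=\frac{\eta^2}2+\frac{|\eta|^{\mu+1}}{(\mu+1)\xi^\mu}\quad(\xi>0),$$
*with $g(0,0)=0$ and $g=+\infty$ elsewhere. Run (1) in the Hilbert case with $N=1$, $m=0$, $M_1=\partial g$, $\lambda_n^1=1$ and $x_1=(0,1)$. Then (11) holds. For every sequence $\alpha_n\sim cn^{-\gamma}$ in $(0,1)$ with $c>0$ and $0<\gamma<2$,*
$$\|x_n-p\|\asymp\alpha_n^\theta .$$

**Proof:** The second term of $g$ is the closed perspective of $|\eta|^{\mu+1}/(\mu+1)$. So $g$ is proper, convex and lower semicontinuous. We have $U=[0,\infty)\times\{0\}$, $p=0$ and $R=1$.

For $x\in\mathbb R^2$, write $v=(v',v'')=(I+\partial g)^{-1}x$ and $r=(r',r'')=x-v$. The subgradient inequality, tested at $(v',0)\in U$, gives $r''v''\ge g(v)\ge(v'')^2/2$. Thus $\operatorname{dist}(x,U)\le\|r\|+|v''|\le3\|r\|$, which is (11).

Write $x_n=(\xi_n,\eta_n)$. Lemma 5 gives $\|x_n\|^2\le\eta_n$, and $x_n\ne0$ by (9). Therefore
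$$0<\eta_n\le1,\qquad|\xi_n|\le\sqrt{\eta_n},\qquad\eta_n\le1-\|x_n-x_1\|^2\le2\eta_n.\tag{13}$$
By Theorem 11(1), $\eta_n\asymp\delta_n\asymp\sqrt{\alpha_n}$. It remains to estimate $\xi_n$.

*Claim I. There are $c_1,c_2>0$ such that, if $x=(\xi,\eta)$, $0<\eta\le1$ and $0\le\xi\le\sqrt\eta$, then*
$$\eta/2\le r''\le\eta,\qquad c_1\eta^{2\theta}\le-r'/r''\le c_2\eta^{2\theta}.$$

For small $t>0$ we have $\langle x,(1,t)\rangle>g(1,t)$. So $x\notin\partial g(0)$, and hence $v'>0$. Thus $r=\nabla g(v)$. Since $r''$ has the sign of $v''$ and $v''+r''=\eta>0$, the ratio $\omega=v''/v'$ is positive. Differentiation gives
$$r'=-\frac\mu{\mu+1}\omega^{\mu+1},\qquad r''=\omega v'+\omega^\mu,\qquad\eta=2\omega v'+\omega^\mu .$$
It follows that $\eta/2\le r''\le\eta$ and $\omega\le\eta^{1/\mu}\le1$. Also $v'=\xi-r'\le2\sqrt\eta$, so $\eta\le4\omega\sqrt\eta+\omega^\mu$.

Consequently, $\omega\ge\sqrt\eta/8$ or $\omega^\mu\ge\eta/2$. Since $1\le\mu\le2$, in both cases $\omega\ge\eta^{1/\mu}/8$. The bounds on $-r'/r''$ follow.

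*Claim II. We have $\xi_n\ge0$ for all $n$, and $\xi_n\asymp\eta_n^{2\theta}$.*

By (6), $C_{n+1}$ is a polyhedron with outer normals $r_1,\dots,r_n$. Let $I_n$ be the set of cuts active at $x_{n+1}$. Then
$$(-\xi_{n+1},1-\eta_{n+1})=\sum_{k\in I_n}\ell_kr_k,\qquad\ell_k\ge0.$$
Claim I and (13) now give $\xi_n\ge0$ by induction. For large $n$, they also show that $\xi_{n+1}/(1-\eta_{n+1})$ is a convex combination of the numbers $-r_k'/r_k''$, $k\in I_n$.

Let $k\in I_n$. Monotonicity gives $\langle r_k,z_k\rangle\ge0$. Together with equality in (6), this yields
$$r_k''\eta_{n+1}\ge\langle r_k,x_{n+1}\rangle\ge\|r_k\|^2/2 .$$
So $\eta_{n+1}\ge r_k''/2\ge\eta_k/4$. Conversely, $\eta_{n+1}\le2\eta_k$ by (13), because $\|x_n-x_1\|$ is nondecreasing. Thus $\eta_k$ is comparable with $\eta_{n+1}$, uniformly over $k\in I_n$. Claim I and $\eta_n\to0$ prove Claim II.

Since $2\theta\le1$, we conclude that $\|x_n\|\asymp\eta_n^{2\theta}\asymp\alpha_n^\theta$. □

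## 4 Applications

We apply these results to the variational inequality tested in [3, Example 29]. There $E=\mathbb R$, $f(x)=x^2/2$, $x_1=1$, $N=0$ and $m=1$. The operator is $V(x)=x/5$, with resolvent $x\mapsto5x/6$.

**Theorem 13** *In this example, let $(\alpha_n)\subset(0,1)$ be nonincreasing with limit $0$. Then*
$$x_{n+1}\ge s_n:=\frac{6\sqrt{\alpha_n}+5\alpha_n}{1+6\sqrt{\alpha_n}+5\alpha_n}\qquad\forall\,n\ge1 .$$
*If also $\alpha_n\sim cn^{-\gamma}$ with $c>0$ and $0<\gamma<2$, then $x_n\sim6\sqrt{\alpha_n}$.*

**Proof:** Each $C_n$ is an interval containing $0$, so $0\le x_n\le1$ and $[0,x_n]\subseteq C_n$. The number $s_n$ satisfies
$$s_n-\tfrac56(\alpha_n+(1-\alpha_n)s_n)=\sqrt{\alpha_n}(1-s_n).$$
Suppose that $d=x_n-s_n\ge0$, as is true for $n=1$. Then $s_n\in C_n$, and
$$2\Phi_n(s_n)=\alpha_n(1-s_n)^2+(1-\alpha_n)d^2-\big[\sqrt{\alpha_n}(1-s_n)-\tfrac56(1-\alpha_n)d\big]^2\ge0 .$$
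So $x_{n+1}\ge s_n\ge s_{n+1}$, and the first assertion follows by induction. Here $\delta_n=x_n$, and (11) holds with $\kappa=6$. Theorem 11(1) gives the matching upper bound. □

In particular, the constant $\kappa R$ in Theorem 11(1) is attained. For $\alpha_n=1/(n+1)$ and $n\ge2$, we obtain
$$x_n\ge\frac{6\sqrt n+5}{n+6\sqrt n+5},\qquad x_n\sim\frac6{\sqrt n}.\tag{14}$$

**Table 1:** The lower bound (14) and the values reported in [3, Table 2]

| $n$ | Lower bound | Reported $x_n$ |
|---|---|---|
| 100 | 0.393939 | 0.397989 |
| 400 | 0.238095 | 0.239006 |
| 19000 | 0.041954 | 0.041960 |
| 19828 | 0.041101 | 0.041105 |

**Remark 14** (1) By (14), reaching $x_n\le10^{-6}$ takes more than $3.5\times10^{13}$ iterations.

(2) Summability of $(\alpha_n)$ does not restore the linear convergence seen in [3] for $\alpha_n=0$. The summable choice $\alpha_n=(n+1)^{-3/2}$ gives $x_n\sim6n^{-3/4}$. By Theorem 6, no polynomial schedule gives R-linear convergence on any problem satisfying Assumption 1.

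(3) If the projection is omitted in this example, so that $x_{n+1}=u_n=\frac56(\alpha_n+(1-\alpha_n)x_n)$, then $x_n\sim5/n$ for $\alpha_n=1/(n+1)$. Adding the projection therefore halves the exponent of convergence.
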